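\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\EI}{\mathbb{E}\int_0^T}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ue}{\underline{\eta}}
\newcommand{\ok}{\overline{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Stochastic $N$-Player Liquidation Games with Market Drop-out:\\ A Sharp Threshold and a Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

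\begin{abstract}
We study $N$-player liquidation games in which a player leaves the market once her position reaches zero. Market impact and risk aversion are bounded adapted processes, common to all players. We prove that if a player who trades alone cannot lower her selling cost by intermediate purchases (no transaction-triggered price manipulation), then the game has exactly one open-loop Nash equilibrium for all initial positions. For $N\ge2$, horizon $T$, permanent impact at most $\ok$ and instantaneous impact at least $\ue>0$, an equilibrium exists for all coefficients and positions if and only if $N\ge \ok T/\ue$. One vector of long positions leaves a larger aggregate position than another, at all times and in all manipulation-free markets, if and only if it is larger both in total and in the excess wealth order. For $N\ge2\ok T/\ue$ and positive net holdings, the average position lies pathwise within $O(1/N)$ of its mean-field limit, up to the error in the initial distribution. The proofs use the Helmert transform of the ranked positions, under which the game becomes order preserving.
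\end{abstract}

\section{Introduction}

Since the work of Almgren and Chriss \cite{AC}, models of portfolio liquidation under market impact have been extended both to random liquidity and to competing traders. Competition typically induces round-trips: small traders sell short ahead of large ones and buy back later. Fu, Hager and Horst \cite{FHH} exclude this behavior by removing a player from the market when her position first reaches zero. In this paper we solve their finite player game for random coefficients, and we determine how many players are needed to guarantee an equilibrium.

The analysis in \cite{FHH}, which builds on Graewe et al.\ \cite{GHS}, is deterministic. The drop-out times are computed explicitly and the equilibrium condition becomes an integral equation. Let $\eta$, $\kappa$ and $\lambda$ denote instantaneous impact, permanent impact and risk aversion. The $N$-player game is solved in \cite{FHH} for continuously differentiable $\eta,\kappa$ with $\lambda+\dot\kappa/N\ge0$, $\eta>\kappa/N$ and $\lambda\ge\kappa/N$. Uniqueness is shown under sign or regularity restrictions on the aggregate trading rate. The sequel \cite{FHH2} treats a deterministic game in which the direction of trading is fixed. It leaves random coefficients open, and explains that its method would require a fixed-point theorem for stopping times.

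Stochastic liquidation games without drop-out lead to linear forward-backward systems. These are usually solved under weak interaction conditions \cite{ET,FGHP,FHX}; for mean-field games (MFGs) with common information, Fu et al.\ \cite{FGHP} avoid such conditions by means of a scalar Riccati equation. Drop-out destroys the linear structure. The theory of games with absorption in \cite{BC,CF} concerns diffusive states and does not cover liquidation constraints. Monotonicity methods (see \cite{JM} for recent results) are not available either, because the interaction need not be monotone when permanent impact can fall.

Our main result, Theorem~\ref{thm:main}, shows that a property of the {\sl single player} problem ensures that the game is well posed. Suppose that a player who is alone in the market cannot reduce the cost of a sell program by buying in between. This is the absence of transaction-triggered price manipulation in the sense of Alfonsi et al.\ \cite{ASS}. Then the game has exactly one Nash equilibrium, for any number of buyers and sellers with any positions. The coefficients are arbitrary bounded processes on a general filtration, common to all players, with $\eta$ bounded away from zero. In the deterministic case this removes the smoothness assumptions of \cite{FHH}, weakens the first of its three inequalities, and drops the other two. It also gives uniqueness among all equilibria, including the case of zero net holdings.

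Manipulation is impossible if $N\ge\ok T/\ue$, where $\kappa\le\ok$ and $\eta\ge\ue$. We prove that this threshold is exact. Whenever $2\le N<\ok T/\ue$, there is a deterministic game within these bounds that has strictly convex costs and no equilibrium. For large $N$, an arbitrarily small relative violation of the threshold can also produce a continuum of equilibria.

With drop-out, aggregate trading depends on how the shares are distributed among the players. We characterize this dependence. One population of sellers holds more shares than another, at all times and in all manipulation-free markets, exactly when it starts with more shares and is more dispersed in the excess wealth order \cite{SS}. It follows that in such markets drop-out always delays aggregate liquidation, an effect observed numerically in \cite{FHH}. For $N\ge2\ok T/\ue$ and positive net holdings we also obtain a pathwise bound of order $1/N$ on the distance to the mean-field limit, up to the error in the initial distribution.

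Our key idea is a change of coordinates. We rank the sellers by size and record, for each $j$, how many shares the $j$ largest hold in excess of the next one. This is the Helmert transform of classical statistics \cite{La}. It leaves the quadratic costs diagonal, turns the constraints into a chain of inequalities, and confines the interaction to the last coordinate. The result is a stochastic analogue of the $N$-membranes problem \cite{CV}, with a drift acting on the top membrane. This system is order preserving, and the drop-out times never have to be computed.

We take from \cite{FHH} the device of freezing the aggregate rate in the first-order conditions, and from \cite{FGHP} an exponential weight that removes a drift term. We also adapt three tools of elliptic theory: the Lewy--Stampacchia inequalities \cite{LeS}, monotone iteration for non-coercive variational inequalities \cite{BL}, and the truncation proof of the weak maximum principle \cite[Section 8.1]{GT}.

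Section 2 introduces the game and a family of auxiliary strategies. The resulting fixed-point equation is solved in Section 3. Section 4 contains the existence, uniqueness, comparison and convergence theorems. The examples in Section 5 establish the threshold, and Section 6 lists open questions.

{\sl Notation.} We fix a filtered probability space satisfying the usual conditions. Processes are progressively measurable, and relations between them hold $dt\otimes d\mathbb P$-a.e. We write $\ip fg=\EI fg\,dt$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $\|\cdot\|_\infty$ for the essential supremum norm, and $[g]:=\|\int_0^T|g_t|\,dt\|_\infty$. The space $\cH$ consists of all absolutely continuous processes $X$ with deterministic $X_0$ and $\dot X\in L^2$. We put $\cH_x:=\{X\in\cH: X_0=x,\ X_T=0\}$, equip $\cH_0$ with the norm $\|\dot V\|$, and denote by $\cH_0^+$ the set of its non-negative elements. We often use that $\dot Z=0$ a.e.\ on $\{Z=0\}$. The constant $C$ may change from line to line.

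\section{The Model}

In this section we describe the game and reduce the search for equilibria to a fixed-point problem for the price drift.

\subsection{The liquidation game}

Player $i=1,\dots,N$ holds $x_i\in\bR$ shares. She is a seller if $x_i>0$ and a buyer if $x_i<0$. She chooses a portfolio process $X^i$, with trading rate $\xi^i=-\dot X^i$, from the set $\cA_{x_i}$, where
\[
\cA_x:=\{X\in\cH_x : X \text{ stays at zero after first reaching it}\}.
\]
Her cost is that of \cite{FHH}, now with random coefficients:
\[
J(X^i;X^{-i}):=\EI\Big(\frac12\eta_t(\xi^i_t)^2+\frac{\kappa_t}{N}X^i_t\sum_{j=1}^N\xi^j_t+\frac12\lambda_t(X^i_t)^2\Big)dt .
\]
A profile is an (open-loop) Nash equilibrium if every $X^i$ minimizes $J(\cdot\,;X^{-i})$ over $\cA_{x_i}$. We write $S:=\sum_iX^i$ for the aggregate position and $k:=\kappa/N$ for the permanent impact of a single player. A {\sl market} is a filtered probability space together with coefficients that satisfy the following standing assumption.

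\begin{ass}\label{ass:1}
The processes $\eta,\kappa,\lambda$ are bounded, and $\eta\ge\ue>0$, $0\le\kappa\le\ok$, $\lambda\ge0$.
\end{ass}

\subsection{Price manipulation}

If the other players hold no shares, then the cost of a strategy $X$ is $\frac12Q(X)$, where
\[
Q(X):=\EI\big(\eta\dot X^2-2kX\dot X+\lambda X^2\big)dt .
\]
When liquidity varies, a seller may gain from buying first; see \cite{FSU}. The next assumption excludes this. It is in force from Section 2.3 to the end of Section 4.

\begin{ass}[No transaction-triggered price manipulation]\label{ass:2}
The infimum of $Q$ over $\cH_1$ equals its infimum over the non-increasing elements of $\cH_1$.
\end{ass}

The following sufficient conditions are proved in the appendix. For deterministic smooth coefficients, the second one is the condition $\lambda+\dot\kappa/N\ge0$ of \cite{FHH}.

\begin{proposition}\label{prop:suff}
Assumption~\ref{ass:2} holds if (a) $\ok T\le N\ue$, or if (b) $k+\int_0^\cdot\lambda_s\,ds$ is a submartingale. Moreover, $Q(V)\ge(\ue-\frac T2\|k\|_\infty)\|\dot V\|^2$ for $V\in\cH_0$ in every market.
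\end{proposition}

We introduce the bilinear forms
\[
a(X,V):=\EI\big((\eta\dot X-kX)\dot V+\lambda XV\big)dt,\qquad q(X,V):=a(X,V)-\ip{k\dot X}{V}.
\]
The form $q$ is symmetric and $q(X,X)=Q(X)$. For non-increasing $X\in\cH_1$ we have $Q(X)\ge\ue\|\dot X\|^2$. Under Assumption~\ref{ass:2}, $Q$ is therefore bounded below on $\cH_1$, which forces $Q\ge0$ on $\cH_0$. Thus $Q$ is convex on $\cH_1$ and coercive on the closed convex set of non-increasing elements. It attains its minimum over $\cH_1$ at a non-increasing process $\phi$. Since $2a(V,V)=Q(V)+\EI(\eta\dot V^2+\lambda V^2)dt$, we obtain
\begin{equation}\label{eq:basic}
q(\phi,V)=0,\qquad Q(V)\ge0,\qquad a(V,V)\ge\tfrac12\ue\|\dot V\|^2,\qquad V\in\cH_0 .
\end{equation}
As $a(Z,Z^+)=a(Z^+,Z^+)$, this gives a maximum principle for $Z\in\cH$:
\begin{equation}\label{eq:mp}
Z_0\le0,\quad Z_T=0,\quad a(Z,Z^+)\le0\qquad\Longrightarrow\qquad Z\le0 .
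\end{equation}

\begin{remark}
Assumption~\ref{ass:2} involves only $k$, while the total interaction $\kappa=Nk$ may be arbitrarily strong. It does not make the game monotone. For instance, it holds for $k=(\ue/T)1_{[0,T/2]}$. In a direction $(V,\dots,V)$, the quadratic form of the players' first-order conditions is $Na(V,V)-N^2\ip{k\dot V}{V}$. For this $k$ it is negative if $\mathbb E[V_{T/2}^2]>0$ and $N$ is large.
\end{remark}

\subsection{Auxiliary strategies and verification}

For $x\neq0$ let $\cK_x:=\{X\in\cH_x:xX\ge0\}$, and let $\cK_0:=\{0\}$. This closed convex set contains $\cA_x$. It is the closure of $\cA_x$, since $(1-\epsilon)X_t+\epsilon x(1-t/T)$ defines an element of $\cA_x$ for $X\in\cK_x$ and $0<\epsilon<1$.

By the Lions--Stampacchia theorem \cite{LiS}, a variational inequality for a bounded coercive bilinear form on a non-empty closed convex subset of a Hilbert space has a unique solution, which is Lipschitz continuous in the linear term. Hence for $g\in L^2$ there is a unique $X=X^{x,g}\in\cK_x$ with
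\begin{equation}\label{eq:vi}
a(X,Z-X)+\ip{g}{Z-X}\ge0,\qquad Z\in\cK_x .
\end{equation}
Note that $X^{cx,cg}=cX^{x,g}$ for $c\ne0$. In particular, we may reflect all positions.

\begin{lemma}\label{lem:ver}
An admissible profile is a Nash equilibrium if and only if $X^i=X^{x_i,g}$ for all $i$, where $g=-k\dot S$. The same holds in the game with strategy sets $\cK_{x_i}$.
\end{lemma}
\begin{proof}
By density, a minimizer over $\cA_{x_i}$ is a minimizer over $\cK_{x_i}$. For $V\in\cH_0$,
\[
J(X^i+V;X^{-i})-J(X^i;X^{-i})=a(X^i,V)+\ip gV+\tfrac12Q(V).
\]
Since $Q(V)\ge0$, optimality on the convex set $\cK_{x_i}$ is equivalent to \eqref{eq:vi}.
\end{proof}

\subsection{Admissibility}

An auxiliary strategy may leave zero after reaching it. We show that this does not happen if $g\ge0$. Throughout, $D_t:=\exp(\int_0^tk_s/\eta_s\,ds)$.

\begin{lemma}\label{lem:apriori}
Let $Z\in\cH$ be non-negative with $Z_T=0$.
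\begin{itemize}
\item[i)] If $a(Z,V)\le0$ for all $V\in\cH_0^+$, then $\eta\dot Z\le kZ$. In particular, $Z\in\cA_{Z_0}$.
\item[ii)] If $Z$ is non-increasing and $a(Z,V)\ge\ip{\kappa\dot Z}{V}$ for all $V\in\cH_0^+$, then $-\dot Z_t\le CZ_t/(T-t)$. In particular, $Z_t\ge Z_0(1-t/T)^C$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Put $U=Z/D$, so that $\eta\dot Z-kZ=\eta D\dot U$, and $\chi=\int_0^\cdot1_{\{\dot U>0\}}ds$. Then
\[
0\ge a(Z,\chi U)=\EI D\big(\eta U(\dot U)^++\eta\chi\dot U^2+\lambda\chi U^2\big)dt,
\]
and hence $\dot U\le0$.

ii) Put $Y=kZ-\eta\dot Z$. For bounded $\gamma\ge0$ we test with $V_t=(T-t)\int_0^t\gamma_s\,ds$. Fubini's theorem gives
\[
\EI\gamma_t(T-t)Y_t\,dt\le\EI\gamma_t\int_t^T\big(Y_s+(T-s)(\lambda_sZ_s-\kappa_s\dot Z_s)\big)ds\,dt .
\]
The inner integral is at most $CZ_t$, because $Z$ is non-increasing. As $\gamma$ is arbitrary, $(T-t)Y_t\le CZ_t$.
\end{proof}

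By \eqref{eq:basic}, part ii) applies to $\phi$. Thus $\phi>0$ on $[0,T)$ and
\begin{equation}\label{eq:alpha}
0\le\alpha_t:=-\dot\phi_t/\phi_t\le C/(T-t).
\end{equation}

\begin{lemma}\label{lem:resp}
Let $g\in L^2$ and $X=X^{x,g}$.
\begin{itemize}
\item[i)] The map $x\mapsto X^{x,g}$ is non-decreasing on $[0,\infty)$. For $V\in\cH_0^+$,
\begin{align}
-\ip gV&\le a(X,V)\le-\ip{g1_{\{X>0\}}}{V}&&\text{if }x>0,\label{eq:ls}\\
-\ip{g1_{\{X<0\}}}{V}&\le a(X,V)\le-\ip gV&&\text{if }x<0.\label{eq:ls2}
\end{align}
\item[ii)] If $g\ge0$, then $X\in\cA_x$, buyers do not reach zero before $T$, and
\begin{equation}\label{eq:euler}
a(X,V)=-\ip{g1_{\{X\ne0\}}}{V},\qquad V\in\cH_0 .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
i) Let $0<x<x'$ and $X'=X^{x',g}$. Testing the two inequalities \eqref{eq:vi} with $X\wedge X'$ and $X\vee X'$ gives $a(X-X',(X-X')^+)\le0$. Hence $X\le X'$ by \eqref{eq:mp}.

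The lower bound in \eqref{eq:ls} is \eqref{eq:vi} with $Z=X+V$. For the upper bound let $V^l=V\wedge lX$, $l\in\mathbb N$. The choice $Z=X-V^l/l$ gives $a(X,V^l)+\ip g{V^l}\le0$. On $E_l=\{V\ge lX\}$ we have
\[
(\eta\dot X-kX)\dot V^l=l\eta\dot X^2-klX\dot X\ge-kV|\dot X|,
\]
while $\dot V^l=\dot V$ elsewhere. The sets $E_l$ decrease to $\{X=0\}$, where $\dot X=0$, and $V^l\uparrow V1_{\{X>0\}}$. The bound follows by dominated convergence. Reflection gives \eqref{eq:ls2}.

ii) Let $x>0$. By \eqref{eq:ls} and Lemma~\ref{lem:apriori}, $X$ is absorbed at its first zero $\tau$. Hence $a(X,V)$ does not change if $V_t$ is multiplied by $(1-l(t-\tau)^+)^+$. Applying the lower bound in \eqref{eq:ls} to this product and letting $l\to\infty$ shows that the upper bound is an equality. It extends to $\cH_0$ by linearity.

Let $x<0$. By \eqref{eq:basic} and \eqref{eq:ls2}, $a(X+|x|\phi,V)\le0$ on $\cH_0^+$. Thus $X\le-|x|\phi<0$ on $[0,T)$ by \eqref{eq:mp}, and \eqref{eq:ls2} reduces to \eqref{eq:euler}.
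\end{proof}

\section{The equilibrium equation}

In view of Lemma~\ref{lem:ver} we need to find all $g\in L^2$ with
\begin{equation}\label{eq:fp}
g=-k\dot S,\qquad S=\sum_{i=1}^NX^{x_i,g}.
\end{equation}

\subsection{Reduction to a market of sellers}

We first prove that every solution has a constant sign. The following lemma says that a group of players liquidates at least as fast as a single one.

\begin{lemma}\label{lem:sign}
Let $Z\in\cH$ with $Z_T=0$, and let $\theta\ge k$ be bounded. If $a(Z,V)\le\ip{\theta\dot Z}{V}$ for all $V\in\cH_0^+$, then $U=Z^+$ satisfies $\dot U\le-\alpha U$. In particular, $Z^+$ is non-increasing.
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{eq:picone}
q(U,V)=\EI\eta(\dot U+\alpha U)(\dot V+\alpha V)\,dt,\qquad V\in\cH_0 .
\end{equation}
By \eqref{eq:alpha} and Hardy's inequality $\|V/(T-\cdot)\|\le2\|\dot V\|$, which also holds for $U$, both sides are continuous in $V$. By truncation and the same inequality, the $V$ that have a bounded derivative and vanish in a deterministic neighborhood of $T$ are dense. For such $V$ we have $UV/\phi\in\cH_0$, and the difference of the two sides is $q(\phi,UV/\phi)=0$.

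Now put $\beta=\dot U+\alpha U$, $G=\exp(\int_0^\cdot(\theta-k)/\eta\,ds)$, $p=G\int_0^\cdot1_{\{\beta>0\}}ds$ and $V=pU$. Then $q(Z,V)=q(U,V)$ and $\eta\dot p=\eta G1_{\{\beta>0\}}+(\theta-k)p$. By \eqref{eq:picone} and the hypothesis,
\[
\EI\big(\eta p\beta^2+\eta GU\beta^++(\theta-k)pU\beta\big)dt\le\EI(\theta-k)pU\dot U\,dt .
\]
Since $\dot U\le\beta$, it follows that $U\beta^+=0$, and hence $\beta\le0$.
\end{proof}

\begin{proposition}\label{prop:sign}
For every solution of \eqref{eq:fp} the process $|S|$ is non-increasing. If $S_0>0$, then $g\ge0$ and $S_t\ge S_0(1-t/T)^C$. If $S_0=0$, then $g=0$ is the unique solution.
\end{proposition}
\begin{proof}
Let $n_t$ be the number of buyers plus the number of sellers with $X^{x_i,g}_t>0$. Summing the upper bounds in \eqref{eq:ls} and \eqref{eq:ls2} gives $a(S,V)\le\ip{nk\dot S}{V}$ on $\cH_0^+$. Since $S=\dot S=0$ on $\{n=0\}$, Lemma~\ref{lem:sign} applies with $\theta=(n\vee1)k$. So $S^+$ is non-increasing, and by reflection so is $S^-$.

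If $S_0>0$, then $g\ge0$, and \eqref{eq:euler} gives $a(S,V)\ge\ip{\kappa\dot S}{V}$ on $\cH^+_0$. The lower bound follows from Lemma~\ref{lem:apriori}. If $S_0=0$, then $S=0$ and $g=0$. Conversely, $g=0$ is then a solution, because $X^{x,0}=xX^{1,0}$.
\end{proof}

From now on let $\mathbf x=(x_1,\dots,x_N)$ have a positive sum. We associate with it a vector $\hat{\mathbf x}\ge0$ with the same sum. If there are no buyers, then $\hat{\mathbf x}:=\mathbf x$. Otherwise let $x^*>0$ be the unique solution of
\[
\sum_{x_i<0}(x_i-x^*)+\sum_{x_i\ge0}(x_i-x^*)^+=0,
\]
and let $I=\{i:x_i<0\text{ or }x_i>x^*\}$. We put $\hat x_i:=x^*$ for $i\in I$ and $\hat x_i:=x_i$ otherwise. That is, the buyers and the largest sellers pool their holdings and split them evenly.

\begin{lemma}\label{lem:pool}
Equation \eqref{eq:fp} has the same solutions $(g,S)$ for $\mathbf x$ and for $\hat{\mathbf x}$.
\end{lemma}
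\begin{proof}
Assume that there are buyers, and let $g$ solve either equation. Then $g\ge0$. Let $S$ and $\hat S$ be the two aggregate responses to $g$, and $X^*=X^{x^*,g}$. By Lemma~\ref{lem:resp}, the process $S-\hat S\in\cH_0$ satisfies
\[
a(S-\hat S,V)=-\ip{n'g}{V},\qquad n':=\sum_{i\in I}\big(1_{\{X^{x_i,g}\ne0\}}-1_{\{X^*\ne0\}}\big)\ge0,
\]
and $n'=0$ on $\{X^*>0\}$. Thus $S\le\hat S$ by \eqref{eq:mp}. On $\{X^*=0\}$ we have $\hat S=0$, since $0\le\hat x_i\le x^*$. If $g$ solves the equation for $\mathbf x$, then $S\ge0$, so $S=0$ on this set as well. In both cases $g=0$ on $\{X^*=0\}$. Hence $n'g=0$ and $S=\hat S$.
\end{proof}

\subsection{The Helmert transform}

For $X\in\bR^N$ we put $X^{N+1}:=0$ and
\[
W^j(X):=\sum_{i=1}^j(X^i-X^{j+1})\quad(j\le N),\qquad \pi_j:=\frac1{j(j+1)}\quad(j<N),\qquad\pi_N:=\frac1N .
\]
The linear forms $\sqrt{\pi_j}\,W^j$ are orthonormal, and $W^j-W^{j-1}=j(X^j-X^{j+1})$ with $W^0=0$. Therefore
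\begin{equation}\label{eq:helmert}
\sum_iX^iZ^i=\sum_j\pi_jW^j(X)W^j(Z),\qquad X^1\ge\dots\ge X^N\ge0\iff0\le W^1\le\dots\le W^N .
\end{equation}

We label the players so that the buyers come first and the others follow in decreasing order of their positions. Let $g\ge0$ be arbitrary and let $W^j$ be the transform of $(X^{x_i,g})_i$, so that $W^N=S$. By Lemma~\ref{lem:resp}, the players with a non-zero position at time $t<T$ are $1,\dots,n_t$ for some $n_t$, and
\begin{equation}\label{eq:f}
a(W^j,V)=-\ip{f_j}{V}\quad(V\in\cH_0),\qquad f_j:=ng1_{\{n\le j\}},\qquad\sum_j\pi_jf_j=g1_{\{n\ge1\}}.
\end{equation}
The last identity holds because $\sum_{j\ge n}\pi_j=1/n$. It allows us to compare two populations without knowing their drop-out times.

\begin{lemma}\label{lem:touch}
Let $W$ and $\tilde W$ correspond to $(\mathbf x,g)$ and $(\tilde{\mathbf x},\tilde g)$, with $g,\tilde g\ge0$ and the same number $b$ of buyers. For processes $\rho,\zeta\ge0$ put $V^j=(W^j-\rho\tilde W^j-\zeta)^+$. Then
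\[
\sum_j\pi_j(\rho\tilde f_j-f_j)V^j\le(\rho\tilde g-g)V^N .
\]
\end{lemma}
\begin{proof}
The difference $S-W^j=jX^{j+1}+\sum_{i>j}X^i$ is non-negative for $j\ge b$ and vanishes for $j\ge n$. If $f_j>0$, then $j\ge n\ge b$, so $W^j=S$ and $\tilde W^j\le\tilde S$. Hence $V^j\ge V^N$. In the same way, $\tilde f_j>0$ implies $V^j\le V^N$. Thus $(\rho\tilde f_j-f_j)V^j\le(\rho\tilde f_j-f_j)V^N$, and we sum using \eqref{eq:f}. Where $n=0$ we have $b=0$ and $S=0\le\tilde S$, so that $V^N=0$.
\end{proof}

\subsection{Existence and uniqueness of solutions}

We prove a comparison principle by means of barriers. For a bounded non-decreasing $z\in\cH$ with $z\ge0$ and $\int_0^Tz_t\,dt\le\ue$, the process
\begin{equation}\label{eq:zeta}
\zeta:=D\Big(1-\int_0^\cdot\frac{z_s}{\eta_sD_s}ds\Big)\ge0\quad\text{satisfies}\quad\eta\dot\zeta=k\zeta-z,\qquad a(\zeta,V)\ge\ip{\dot z}{V}\quad(V\in\cH_0^+).
\end{equation}
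This barrier alone is too weak, because it may increase where $k$ is large. We correct it by a multiple of one of the two solutions being compared.

\begin{proposition}\label{prop:comp}
Let $g$ and $\tilde g$ solve \eqref{eq:fp} for non-zero, decreasingly ordered vectors $\mathbf x,\tilde{\mathbf x}\ge0$. If $W^j(\mathbf x)\le W^j(\tilde{\mathbf x})$ for all $j$, then $S\le\tilde S$.
\end{proposition}
\begin{proof}
Choose a deterministic $C^1$ function $z\ge0$ with $\dot z>0$, $\int_0^Tz\,dt\le\ue/2$ and $z_T>\|kD\|_\infty$. Then $\frac12\le\zeta\le D$, the derivative $\dot\zeta$ is bounded, and $\dot\zeta\le0$ in a deterministic neighborhood of $T$. By Proposition~\ref{prop:sign} there is a constant $M>0$ with $M\tilde S\ge\kappa\dot\zeta$.

Let $r=1+2\ok/\ue$, $y_t=e^{r(T-t)}$ and $\psi=\int_0^\cdot y_s/\eta_s\,ds$. By \eqref{eq:helmert}, \eqref{eq:f} and Lemma~\ref{lem:apriori}, each $Z=\tilde W^j$ is non-negative with $\eta\dot Z\le kZ$. For $V\in\cH_0^+$, integration by parts yields
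\begin{equation}\label{eq:prod}
a(\psi Z,V)=a(Z,\psi V)+\ip{y(rZ+kZ/\eta-2\dot Z)}{V}\ge-\ip{\psi\tilde f_j}{V}+\ip{(r-k/\eta)yZ}{V}.
\end{equation}
For $m>0$ put
\[
\rho=1+mM\psi,\qquad V^j=(W^j-\rho\tilde W^j-m\zeta)^+\in\cH_0^+,\qquad V=V^N .
\]
We have $a(V^j,V^j)=a(W^j-\rho\tilde W^j-m\zeta,V^j)$. Hence \eqref{eq:f}, \eqref{eq:zeta}, \eqref{eq:prod} and Lemma~\ref{lem:touch} give
\[
\sum_j\pi_j\Big(a(V^j,V^j)+m\ip{\dot z+M(r-k/\eta)y\tilde W^j}{V^j}\Big)\le\ip{\rho\tilde g-g}{V}.
\]
On $\{V>0\}$, equation \eqref{eq:fp} shows that
\[
\rho\tilde g-g=k(\dot S-\rho\dot{\tilde S})=k\dot V+mk\big(My\tilde S/\eta+\dot\zeta\big).
\]
All terms in the sum are non-negative. We keep the one with $j=N$ and multiply by $N$:
\[
a(V,V)+m\Big\langle\dot z+M\Big(r-\frac{k+\kappa}{\eta}\Big)y\tilde S-\kappa\dot\zeta,\,V\Big\rangle\le\ip{\kappa\dot V}{V}.
\]
By the choice of $r$ and $M$, with $c=\min\dot z>0$,
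\begin{equation}\label{eq:slide}
\tfrac12\ue\|\dot V\|^2+cm\ip1V\le\ip{\kappa\dot V}{V}.
\end{equation}
Young's inequality now gives $2\ue cm\ip1V\le\ok^2\|V\|_\infty\ip1V$. So for each $m>0$, either $V=0$ or $\ok^2\|V\|_\infty\ge2\ue cm$.

On the other hand, $V=(S-\tilde S-m\Psi)^+$, where $S-\tilde S$ and $\Psi=M\psi\tilde S+\zeta\ge\frac12$ are bounded. Hence $m\mapsto\|V\|_\infty$ is continuous and vanishes for large $m$. It must then vanish for all $m>0$. Letting $m\to0$ gives $S\le\tilde S$.
\end{proof}

\begin{theorem}\label{thm:fp}
For every $\mathbf x\in\bR^N$, equation \eqref{eq:fp} has exactly one solution.
\end{theorem}
\begin{proof}
By reflection, Proposition~\ref{prop:sign} and Lemma~\ref{lem:pool}, we may assume that $x_1\ge\dots\ge x_N\ge0$ and $x_1>0$. Uniqueness follows from Proposition~\ref{prop:comp}. The existence proof does not use the relation between $k$ and $N$, so we discard the players without shares and assume $x_N>0$.

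For $0\le w_1\le\dots\le w_N$ let $\mathcal M_w$ be the set of all $W\in\prod_j\cH_{w_j}$ with $0\le W^1\le\dots\le W^N$. For large $\Lambda>0$ the form
\[
A(W,V):=\sum_j\pi_ja(W^j,V^j)-\ip{k\dot W^N}{V^N}+\Lambda\ip{W^N}{V^N}
\]
is coercive on $\cH_0^N$. For $Z\in L^2$ let $W=\mathcal T(w,Z)\in\mathcal M_w$ be the unique solution of
\[
A(W,U-W)\ge\Lambda\ip{Z}{U^N-W^N},\qquad U\in\mathcal M_w .
\]
The map $\mathcal T$ is Lipschitz continuous in $Z$. It is also order preserving. Indeed, let $w\le\tilde w$, $Z\le\tilde Z$ and $\tilde W=\mathcal T(\tilde w,\tilde Z)$. Then $W\wedge\tilde W\in\mathcal M_w$ and $W\vee\tilde W\in\mathcal M_{\tilde w}$. Testing with these processes shows that $V=(W-\tilde W)^+$ satisfies $A(V,V)=A(W-\tilde W,V)\le0$, so $V=0$.

By \eqref{eq:helmert}, $W=\mathcal T(w,W^N)$ holds if and only if the inverse transform $X$ of $W$ satisfies, with $g=-k\dot W^N$,
\begin{equation}\label{eq:ordered}
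\sum_i\big(a(X^i,Z^i-X^i)+\ip g{Z^i-X^i}\big)\ge0\quad\text{for all }Z^i\in\cH_{X^i_0}\text{ with }Z^1\ge\dots\ge Z^N\ge0 .
\end{equation}
Let $s=\sum_ix_i$. The profile $(s\phi,0,\dots,0)$ satisfies \eqref{eq:ordered}: the first summand vanishes by \eqref{eq:basic}, and the others are non-negative because $\phi$ is non-increasing. Its transform is $(s\phi,\dots,s\phi)$.

Now let $w=W(\mathbf x)\le(s,\dots,s)$, and define $Z^{(0)}=s\phi$ and $Z^{(l+1)}=\mathcal T(w,Z^{(l)})^N$. Order preservation gives $Z^{(1)}\le Z^{(0)}$, and by induction the sequence decreases. Being non-negative, it converges in $L^2$. The limit yields a solution $X$ of \eqref{eq:ordered} with $X_0=\mathbf x$.

Finally, freeze the corresponding $g$. Then \eqref{eq:ordered} is a coercive variational inequality and has only one ordered solution. The profile $(X^{x_i,g})_i$ is ordered by Lemma~\ref{lem:resp} and solves it by \eqref{eq:vi}. Hence $X^i=X^{x_i,g}$, and $g$ solves \eqref{eq:fp}.
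\end{proof}

\section{Equilibrium analysis}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the $N$-player game has exactly one Nash equilibrium for every $\mathbf x\in\bR^N$. It is also the unique equilibrium of the game with strategy sets $\cK_{x_i}$. The process $|S|$ is non-increasing. If $S_0>0$, then smaller sellers leave no later than larger ones, and the buyers and the largest seller stay until $T$.
\end{theorem}
\begin{proof}
By reflection let $S_0\ge0$. By Lemma~\ref{lem:ver}, an equilibrium of either game must be $(X^{x_i,g})_i$, where $g$ is the solution from Theorem~\ref{thm:fp}. Since $g\ge0$, this profile is admissible by Lemma~\ref{lem:resp}, and hence an equilibrium of both games. The remaining statements follow from Lemma~\ref{lem:resp} and Proposition~\ref{prop:sign}.
\end{proof}

\subsection{Comparison of equilibria}

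For $\mathbf x$ with a positive sum, let $w(\mathbf x)$ be the Helmert transform of the decreasing rearrangement of $\hat{\mathbf x}$. Then $w_N$ is the total position. For $j<N$, $w_j/N$ is the mean excess of the entries of $\hat{\mathbf x}$ over the $(j+1)$-th largest one. Comparison of these quantities defines the excess wealth order of the empirical distributions \cite[Section 3.C]{SS}.

\begin{theorem}\label{thm:order}
For $\mathbf x,\tilde{\mathbf x}\in\bR^N$ with positive sums the following are equivalent:
\begin{itemize}
\item[i)] $w_j(\mathbf x)\le w_j(\tilde{\mathbf x})$ for $j=1,\dots,N$;
\item[ii)] in every market satisfying Assumption~\ref{ass:2}, the aggregate equilibrium positions satisfy $S_t\le\tilde S_t$ for all $t$, almost surely.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pool} we may assume that both vectors are non-negative and ordered. Then i) implies ii) by Proposition~\ref{prop:comp}.

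For the converse we fix $j$, rescale time so that $T=2$, and construct deterministic markets along which $S_1\to w_j(\mathbf x)$ for every $\mathbf x$. For $K>0$ and $\epsilon=e^{-(j-1/2)K}$ let
\[
\lambda=0,\qquad(\eta,k)=(1,K)\ \text{ on }[0,1],\qquad(\eta,k)=(K+\epsilon,0)\ \text{ on }(1,2].
\]
For $X\in\cH_1$ we have $Q(X)\ge K+(1-X_1)^2+\epsilon X_1^2$, with equality if $X$ is linear on both intervals. The minimum is attained at $X_1=1/(1+\epsilon)$, so Assumption~\ref{ass:2} holds.

By \eqref{eq:f}, the function $kW^l-\eta\dot W^l$ is absolutely continuous with derivative $-f_l$. On $(1,2]$ it equals $(K+\epsilon)W^l_1$. Hence $v^l=-\dot W^l$ satisfies on $[0,1]$
\[
\dot v^l=Kv^l-f_l,\qquad v^l_1=\epsilon W^l_1,\qquad\text{and in particular}\qquad\dot v^N=-(n-1)Kv^N .
\]
Let $\sigma=\inf\{t:n_t\le j\}\wedge1$. If $\sigma<1$, then $v^j=v^N$ on $[\sigma,1]$. In either case, $0\le v^j\le\epsilon S_0e^{(j-1)K}=S_0e^{-K/2}$ on $[\sigma,1]$. The same bounds hold before $\sigma$, where $\dot v^j=Kv^j$. Thus $W^j_1\to w_j(\mathbf x)$ as $K\to\infty$.

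If $\sigma<1$, then $S_1=W^j_1$. If $\sigma=1$, then $n\ge j+1$ on $[0,1)$ and
\[
S_0\ge\int_0^1v^N_t\,dt\ge\epsilon S_1\frac{e^{jK}-1}{jK},
\]
so that $0\le S_1-W^j_1\le S_1=O(Ke^{-K/2})$. Therefore $S_1\to w_j(\mathbf x)$, and ii) implies i).
\end{proof}

\begin{remark}
For a fixed total $S_0>0$, liquidation is slowest when one seller holds all shares and fastest when the shares are split evenly. In the latter case nobody leaves early and $a(S,V)=\ip{\kappa\dot S}{V}$ on $\cH_0$. Summing the first-order conditions of the game without drop-out gives the same equation, for any initial positions. Its solution is unique by Lemma~\ref{lem:sign}. Hence, under Assumption~\ref{ass:2}, drop-out weakly raises the aggregate position at all times and on almost every path.

Greater concentration in the sense of majorization does not suffice for a comparison. We have $w(2,1,1)=(1,1,4)$ and $w(2,2,0)=(0,4,4)$. So a merger of the two small sellers lowers the mid-period aggregate position in some markets and raises it in others.
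\end{remark}

\subsection{Convergence to the mean-field limit}

Let $\nu$ be a probability measure on $\bR$ with finite first absolute moment and positive mean. A process $\mu\in L^2$ is a mean-field equilibrium if, for $\nu$-a.e.\ $x$, the cost $\EI(\frac12\eta\xi^2+\kappa\mu X+\frac12\lambda X^2)dt$ has a minimizer in $\cA_x$, and $\mu$ is the $\nu$-average of the optimal rates.

Section 2 and Lemma~\ref{lem:sign} remain valid for $k=0$. The minimizers are therefore the processes $X^{x,\kappa\mu}$ computed with $k=0$. They can be integrated in $x$, since $X^{x,g}=xX^{1,g/x}$ is continuous in $x\neq0$ and of linear growth. By \eqref{eq:ls} and \eqref{eq:ls2}, Lemma~\ref{lem:sign} applies to their average with $\theta=\kappa1_{\{\mu<0\}}$, and to its negative with $\theta=\kappa1_{\{\mu>0\}}$. Thus the equilibria are exactly the processes $\mu\ge0$ with $\mu=-\int\dot X^{x,\kappa\mu}\nu(dx)$.

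A small buyer may trade much more than a player without shares. We therefore use the distance
\[
d(\nu,\nu'):=\mathcal W_1(\nu,\nu')+|\nu((-\infty,0))-\nu'((-\infty,0))|,
\]
where $\mathcal W_1$ is the Wasserstein distance.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass:1} hold, and let $\nu$ have positive mean and first absolute moment less than $R$. There is a unique mean-field equilibrium $\mu$. If $N\ge2\ok T/\ue$ and the empirical distribution $\nu^N$ of $\mathbf x$ has non-negative mean and first absolute moment at most $R$, then
\[
\sup_{t\le T}\Big|\frac{S_t}N-\int_t^T\mu_s\,ds\Big|\le C\Big(\frac1N+d(\nu^N,\nu)\Big)\quad\text{a.s.}
\]
The constant depends only on $R$, $T$ and the bounds on the coefficients.
\end{theorem}
\begin{proof}
Let $\tilde\mu\ge0$ be the average equilibrium rate in the MFG ($\tilde\delta=0$) or in a game with $N'\ge2\ok T/\ue$ players ($\tilde\delta=1/N'$). Assume that its initial distribution $\tilde\nu$ has first absolute moment at most $R$. We claim that
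\begin{equation}\label{eq:cauchy}
\Big\|\frac SN-\int_\cdot^T\tilde\mu_s\,ds\Big\|_\infty\le C\Delta,\qquad\Delta:=\frac1N+\tilde\delta+d(\nu^N,\tilde\nu).
\end{equation}
Put $\tilde g=\kappa\tilde\mu$, so that $[\tilde g]\le\ok R$, and let $\tilde S=\sum_iX^{x_i,\tilde g}$, computed with $k=\kappa/N$. Integrating the estimate of Lemma~\ref{lem:path} over the quantile coupling of $\nu^N$ and $\tilde\nu$ gives
\begin{equation}\label{eq:resid}
[\tilde\mu+\dot{\tilde S}/N]\le C\Delta .
\end{equation}
In particular, $\tilde S$ is bounded, and $h:=\tilde g+k\dot{\tilde S}$ satisfies $[h]\le\epsilon:=C\Delta$. Define $\zeta$ by \eqref{eq:zeta} with
\[
z_t=\frac\ok N+\frac{\ue}{8T}\int_0^t\Big(\frac1T+\frac{|h_s|}\epsilon\Big)ds .
\]
Since $k\le z\le3\ue/(4T)$, we have $\frac14\le\zeta\le1$ and $\dot\zeta\le0$. Let $V^j=(W^j-\tilde W^j-m\zeta)^+$ and $V=V^N$. By \eqref{eq:f} and Lemma~\ref{lem:touch} with $\rho=1$,
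\[
\frac1N\big(a(V,V)+m\ip{\dot z}{V}\big)\le\ip{\tilde g-g}{V}\le\ip{k\dot V+h}{V}.
\]
For $m\ge m_0:=8TN\epsilon/\ue$ this implies \eqref{eq:slide} with $c=\ue/(8T^2)$. The argument following \eqref{eq:slide} gives $S-\tilde S\le m_0$, and by symmetry $|S-\tilde S|\le m_0$. Together with \eqref{eq:resid} this proves \eqref{eq:cauchy}.

Now choose empirical measures with $d(\nu^N,\nu)\to0$. By \eqref{eq:cauchy}, every mean-field equilibrium satisfies the stated bound, so there is at most one. It remains to construct it.

Let $(g^N,S^N)$ solve \eqref{eq:fp}, and let $Z^N=\int X^{x,g^N}\nu(dx)$, computed with $k=0$. Lemma~\ref{lem:path} gives $[\dot Z^N-\dot S^N/N]\to0$. By \eqref{eq:cauchy}, $(Z^N)$ is therefore a Cauchy sequence for $\|\cdot\|_\infty$. From \eqref{eq:vi} and Jensen's inequality,
\[
\ue\|\dot Z^N-\dot Z^{N'}\|^2\le\ip{g^{N'}-g^N}{Z^N-Z^{N'}}\le2\ok R\,\|Z^N-Z^{N'}\|_\infty .
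\]
Hence $-\dot Z^N$ converges in $L^2$ to some $\mu$. We have $\mu\ge0$, since $\mu$ is also the $L^1$-limit of $-\dot S^N/N$. As $|\ip fV|\le\sqrt T[f]\|\dot V\|$, it follows that $g^N\to\kappa\mu$ in the dual of $\cH_0$. So $X^{x,g^N}-X^{x,\kappa\mu}\to0$ in $\cH_0$, uniformly in $x$, and $\mu$ is an equilibrium.
\end{proof}

The order $1/N$ cannot be improved. For constant $\eta,\kappa>0$, $\lambda=0$ and equal positions, the equilibrium rate is proportional to $e^{-(1-1/N)\kappa t/\eta}$.

\section{Examples}

In this section we show what can go wrong when manipulation is possible. Lemma~\ref{lem:ver} and Lemma~\ref{lem:resp}~i) use only that $Q\ge0$ on $\cH_0$. By Proposition~\ref{prop:suff} they remain valid if $T\|k\|_\infty<2\ue$, and each player's cost is then strictly convex in her own strategy.

\begin{theorem}\label{thm:sharp}
Fix $N\ge2$ and $T,\ue,\ok>0$. If $N\ge\ok T/\ue$, then the game has a unique Nash equilibrium in every market with these bounds and for all initial positions. If $N<\ok T/\ue$, then there are a deterministic market with these bounds and strictly convex costs, and non-negative initial positions, for which no Nash equilibrium exists.
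\end{theorem}
\begin{proof}
The first statement follows from Proposition~\ref{prop:suff} and Theorem~\ref{thm:main}. For the second we rescale time and costs so that $T=\ue=1$. Fix $K\in(1,2)$ with $K\le\ok/N$. For small $\epsilon>0$ and $\epsilon'=\epsilon+\epsilon^2$ let
\[
\eta=1,\qquad\lambda=0,\qquad k=\tfrac12\,1_{[0,\epsilon)}+K1_{[\epsilon,\epsilon')},\qquad\mathbf x=(1,\epsilon^3,0,\dots,0),
\]
with the trivial filtration. Suppose that an equilibrium exists. By \eqref{eq:ls}, the functions $Y^i=\xi^i+kX^i$, $i=1,2$, are absolutely continuous with
\begin{equation}\label{eq:ex}
-g\le\dot Y^i\le-g1_{\{X^i>0\}},\qquad g=k\big(Y^1+Y^2-k(X^1+X^2)\big).
\end{equation}
On $[\epsilon',1]$ they are constant and equal to $X^i_{\epsilon'}/(1-\epsilon')\ge0$.

Let $B$ be the maximum of $|X^i|$ and $|Y^i|$ over $[0,\epsilon']$ and $i=1,2$. These functions oscillate by at most $C\epsilon B$ on this interval, so $B\le2+C\epsilon B$. It follows that on $[0,\epsilon']$
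\[
X^1,Y^1=1+O(\epsilon),\qquad X^2,Y^2=O(\epsilon),\qquad g=k(1-k)+O(\epsilon).
\]
In particular, $g<0$ on $[\epsilon,\epsilon')$. By \eqref{eq:ex}, $g\ge0$ on $\{X^2=0\}$, so $X^2>0$ a.e.\ on $[\epsilon,\epsilon')$. The drop-out rule then forces $X^2>0$ on $[0,\epsilon')$. Hence $\dot Y^2=-g$ there, and $Y^2_t\ge(\epsilon-t)/4-O(\epsilon^2)$ for $t\le\epsilon$. Consequently,
\[
e^{-\epsilon/2}X^2_\epsilon=\epsilon^3-\int_0^\epsilon e^{-t/2}Y^2_t\,dt\le-\frac{\epsilon^2}8+O(\epsilon^3).
\]
This is negative for small $\epsilon$, a contradiction.
\end{proof}

In this example the large seller first sells and then briefly buys. The small seller would like to leave during the first phase and return for the second. She can approximate this plan by keeping an ever smaller position, but she cannot attain it. For large $N$, uniqueness can fail arbitrarily close to the same threshold.

\begin{proposition}
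For every $K\in(1,2)$ and all sufficiently large $N$ there is a deterministic game with $\ok T=KN\ue$ and strictly convex costs that has a continuum of Nash equilibria.
\end{proposition}
\begin{proof}
Let $T=\eta=1$, $\lambda=0$ and $k=K1_{[0,t_0]}$, where $t_0\in(0,1)$ solves
\[
K-\frac{(N-1)K}{e^{(N-1)Kt_0}-1}=\frac1{1-t_0}.
\]
A solution exists for large $N$: the left side is then the larger one at a fixed point of $(0,1-1/K)$, and the smaller one near $1$. Let $U_t=1-e^{-(N-1)Kt}$ on $[0,t_0]$, continued linearly to $U_1=0$. By the choice of $t_0$, the function $kU-\dot U$ is continuous, and its derivative is $Nk\dot U$. Thus $a(U,V)=\ip{Nk\dot U}{V}$ on $\cH_0$.

The function $Z_t=D_t\int_t^1D_s^{-1}ds\big/\int_0^1D_s^{-1}ds$ lies in $\cH_1$ and satisfies $a(Z,V)=0$ on $\cH_0$. Moreover, $|U|\le CZ$. Take non-zero positions $x_i$ with sum zero. For all small $|c|$ the strategies $X^i=x_iZ+cU$ are admissible and satisfy \eqref{eq:vi} with $g=-k\dot S$. By Lemma~\ref{lem:ver} they form equilibria.
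\end{proof}

\section{Conclusion and outlook}

For bounded random coefficients common to all players, we showed that the absence of transaction-triggered price manipulation guarantees a unique equilibrium in the finite player drop-out game. The resulting bound on the number of players is exact, and the excess wealth order governs the speed of aggregate liquidation.

Theorem~\ref{thm:sharp} is a statement about all markets within given bounds. We do not claim that Assumption~\ref{ass:2} is necessary for existence in each individual market, and it would be interesting to know which manipulable markets still have equilibria. Our method also relies on a common horizon and common information, which keep the players' ranks fixed. Private liquidity shocks and closed-loop strategies require different ideas.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Put $\ell(P)=\EI(\lambda P-k\dot P)dt$, so that $q(X,V)=\ip{\eta\dot X}{\dot V}+\ell(XV)$. Let $P=\chi Z^2$, where $Z\in\cH$, $Z_T=0$, and $\chi\in\cH$ is non-negative and non-decreasing with bounded derivative and $\chi_0Z_0=0$. With $\bar k=\|k\|_\infty$,
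\begin{equation}\label{eq:opial}
\ell(P)\ge\EI(\bar k-k)\dot P\,dt\ge-2\bar k\,\EI\chi|Z\dot Z|\,dt\ge-\bar kT\,\EI\chi\dot Z^2dt .
\end{equation}
The last step is Opial's inequality: with $F_t=\int_t^T\sqrt\chi\,|\dot Z|\,ds\ge\sqrt{\chi_t}\,|Z_t|$ we have $2\int_0^T\chi|Z\dot Z|\,dt\le F_0^2\le T\int_0^T\chi\dot Z^2dt$. If $\chi=1$ and $Z\in\cH_0$, applying it on each half of $[0,T]$ replaces $T$ by $T/2$. This proves the bound on $Q$.

In case (b), let $M=k+\int_0^\cdot\lambda_s\,ds$. Since $M$ is a bounded submartingale and $P\ge0$ vanishes at both endpoints,
\[
\ell(P)=-\EI M\dot P\,dt=\lim_{h\downarrow0}\EI P_t\,\frac{M_{(t+h)\wedge T}-M_t}{h}\,dt\ge0 .
\]
In both cases $Q$ is thus coercive on $\cH_0$ and has a minimizer $\phi$ in $\cH_1$. With $\chi=\int_0^\cdot1_{\{\phi\dot\phi>0\}}ds$,
\[
0=q(\phi,\chi\phi)=\EI\eta(\phi\dot\phi)^+dt+\EI\eta\chi\dot\phi^2dt+\ell(\chi\phi^2).
\]
The sum of the last two terms is non-negative, in case (a) by \eqref{eq:opial}. So $\phi^2$ is non-increasing, and hence so is $\phi$.
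\end{proof}

\begin{lemma}\label{lem:path}
Let $k=\delta\kappa$ and $\tilde k=\tilde\delta\kappa$ satisfy Assumption~\ref{ass:2}, where $\delta,\tilde\delta\in[0,1]$. Let $0\le g\in L^2$ with $[g]<\infty$, and let $X$ and $\tilde X$ solve \eqref{eq:vi} for $(k,x,g)$ and $(\tilde k,\tilde x,g)$. Then
\[
[\dot X-\dot{\tilde X}]\le C\Big(|x-\tilde x|+|\delta-\tilde\delta|(|\tilde x|+[g])+[g]\,|1_{\{x<0\}}-1_{\{\tilde x<0\}}|\Big).
\]
\end{lemma}
\begin{proof}
Let $u\in\cH$ with $u_T=0$ and let $F$ be bounded. Suppose that $a(u,V)\le\ip F{\dot V}$ for all $V\in\cH_0$ that lie pointwise between $0$ and $u$. We claim that
\begin{equation}\label{eq:tv}
[\dot u]\le C(|u_0|+\|F\|_\infty).
\end{equation}
The process $B=\int_0^\cdot(ku^++F+\|F\|_\infty)/\eta\,ds$ is non-decreasing. Put $v=u^+-B$ and $V_t=v_t-\min_{s\le t}v_s$. Then $0\le V\le u^+$, $V\in\cH_0$ and $\dot V=\dot v1_{\{V>0\}}$. Since $\int_0^T\dot V\,dt=0$,
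\[
\EI\eta\dot V^2dt=\ip{\eta\dot u-ku-F}{\dot V}\le-\ip{\lambda u}{V}\le0 .
\]
So $V=0$, that is, $\frac d{dt}u^+\le\dot B$. The same argument applies to $(-u,-F)$, and therefore $\ue\frac d{dt}|u|\le\ok|u|+2\|F\|_\infty$. Now \eqref{eq:tv} follows from Gr\"onwall's inequality and the identity $\int_0^T|\dot u|\,dt=|u_0|+2\int_0^T(\frac d{dt}|u|)^+dt$.

By \eqref{eq:vi}, the claim applies to $u=X$ with $F=\int_0^\cdot g_s\,ds$. Hence $[\dot X]\le C(|x|+[g])$, and likewise for $\tilde X$. This proves the lemma if exactly one of $x,\tilde x$ is negative.

Otherwise let $u=X-\tilde X$. As $g\ge0$, the zero strategy satisfies \eqref{eq:vi} for all $Z\in\cH_0^+$, so a player without shares can be treated as a seller. For $V$ between $0$ and $u$ we test the two inequalities with $X-V$ and $\tilde X+V$. This gives $a(u,V)\le\ip{(k-\tilde k)\tilde X}{\dot V}$, and \eqref{eq:tv} completes the proof.
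\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ASS} A.~Alfonsi, A.~Schied and A.~Slynko. Order book resilience, price manipulation, and the positive portfolio problem. \emph{SIAM J. Financial Math.} 3 (2012), 511--533.
\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3 (2001), 5--39.
\bibitem{BL} A.~Bensoussan and J.-L.~Lions. \emph{Applications of Variational Inequalities in Stochastic Control}. North-Holland, 1982.
\bibitem{BC} M.~Burzoni and L.~Campi. Mean field games with absorption and common noise with a model of bank run. \emph{Stochastic Process. Appl.} 164 (2023), 206--241.
\bibitem{CF} L.~Campi and M.~Fischer. $N$-player games and mean-field games with absorption. \emph{Ann. Appl. Probab.} 28 (2018), 2188--2242.
\bibitem{CV} M.~Chipot and G.~Vergara-Caffarelli. The $N$-membranes problem. \emph{Appl. Math. Optim.} 13 (1985), 231--249.
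\bibitem{ET} D.~Evangelista and Y.~Thamsten. On finite population games of optimal trading. Preprint, 2020.
\bibitem{FSU} A.~Fruth, T.~Sch\"oneborn and M.~Urusov. Optimal trade execution and price manipulation in order books with time-varying liquidity. \emph{Math. Finance} 24 (2014), 651--695.
\bibitem{FGHP} G.~Fu, P.~Graewe, U.~Horst and A.~Popier. A mean field game of optimal portfolio liquidation. arXiv:1804.04911.
\bibitem{FHH} G.~Fu, P.~P.~Hager and U.~Horst. Mean-field liquidation games with market drop-out. arXiv:2303.05783.
\bibitem{FHH2} G.~Fu, P.~P.~Hager and U.~Horst. A mean-field game of market entry: portfolio liquidation with trading constraints. arXiv:2403.10441.
\bibitem{FHX} G.~Fu, U.~Horst and X.~Xia. Portfolio liquidation games with self-exciting order flow. arXiv:2011.05589.
\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. 2nd ed., Springer, 1983.
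\bibitem{GHS} P.~Graewe, U.~Horst and R.~Sircar. A maximum principle approach to a deterministic mean field game of control with absorption. \emph{SIAM J. Control Optim.} 60 (2022).
\bibitem{JM} J.~Jackson and A.~R.~M\'esz\'aros. Unconditional well-posedness of the master equation for monotone mean field games of controls. arXiv:2601.22845.
\bibitem{La} H.~O.~Lancaster. The Helmert matrices. \emph{Amer. Math. Monthly} 72 (1965), 4--12.
\bibitem{LeS} H.~Lewy and G.~Stampacchia. On the smoothness of superharmonics which solve a minimum problem. \emph{J. Analyse Math.} 23 (1970), 227--236.
\bibitem{LiS} J.-L.~Lions and G.~Stampacchia. Variational inequalities. \emph{Comm. Pure Appl. Math.} 20 (1967), 493--519.
\bibitem{SS} M.~Shaked and J.~G.~Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\end{thebibliography}

\end{document}
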